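\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\title{Mann Iteration Unfrozen:\\ Sharp Conditions for Varying Preconditioners\\ in Consensus Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A consensus equilibrium is a fixed point of a map $T$ assembled from denoisers and data-fitting operators. Buzzard, Chan, Sreehari and Bouman proved that, for nonexpansive $T$ on $\RR^d$, such a point can be found by Mann iteration with one fixed symmetric matrix in place of the step size. Known techniques allow this matrix to have bounded variation plus a square-summable perturbation.

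We show that square summability is not the limit, and we find the limit. Convergence and the classical residual bound survive every perturbation in weak $\ell^2$. This includes adaptive, nonsymmetric perturbations of size $Ck^{-1/2}$ with any constant $C$. For $d\ge3$, weak $\ell^2$ is exactly the class of tolerances that are safe for all nonexpansive maps and all relaxations. The proof rests on a rigidity property of nonexpansive maps in finite dimension, and the result is false in Hilbert space.

We also characterize all matrix sequences, with norms bounded by a constant less than one, for which the iteration converges for every continuous quasi-nonexpansive map. In that larger class, bounded variation plus a square-summable perturbation is necessary as well as sufficient, up to scalar step sizes.
\end{abstract}

\section{Introduction}

Consensus Equilibrium (CE) was introduced by Buzzard, Chan, Sreehari and Bouman \cite{BCSB} to combine image models that need not come from cost functions. They showed that it extends MAP estimation, reduced it to a fixed point equation $v=T(v)$ on $\RR^d$, and proposed the iteration
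\begin{equation}\label{eq:iter}
v^{k+1}=(I-H_k)v^k+H_kT(v^k)
\end{equation}
with a constant matrix $H_k=H$. Their main convergence theorem \cite[\S3.1]{BCSB} states that if $H$ is symmetric, $0\prec H\prec I$, and $T$ is nonexpansive with a fixed point, then $v^k$ converges to a fixed point.

A useful preconditioner may have to be estimated while the algorithm runs, and estimates from $k$ samples typically fluctuate by about $k^{-1/2}$. A relative error in evaluating $T$ also acts as a change of $H_k$. This leads to the following.

\bigskip\noindent
{\bf Question:} Exactly how much may the preconditioner vary before convergence is lost?
\bigskip

Two lines of work give sufficient conditions. The first is the variable metric theory of Combettes and V\~u \cite{CV1,CV2}. Applied to \eqref{eq:iter}, \cite[Theorem 4.1]{CV2} allows suitable scalar multiples of bounded, uniformly positive definite matrices $U_k$ with $(1+\eta_k)U_{k+1}\succeq U_k$ and $\sum\eta_k<\infty$. In finite dimension this forces $\sum\|U_{k+1}-U_k\|<\infty$, as one sees by taking traces. The same framework underlies extensions to averaged operators \cite{Glaudin} and recent guarantees for learned metrics \cite{SO}.

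The second line concerns relative errors. Rockafellar \cite{Rock} required summable relative errors in the proximal point algorithm, and Han and He \cite{HH} weakened this to square summability. A similar estimate appears in \cite{CWY}. Constant relative errors can be tolerated if the algorithm is changed by adding a correction step \cite{SS}, but our subject is the unmodified iteration. Combining the arguments of \cite{CV2} and \cite{HH} gives convergence when $H_k$ has bounded variation up to a square-summable perturbation. To our knowledge, this is the strongest condition of this kind that earlier methods provide. It excludes fluctuations of size $k^{-1/2}$.

Here we prove three results. Theorem~\ref{thm:main} replaces square summability by a weak $\ell^2$ condition, with exactly the hypotheses on $T$ used in \cite{BCSB}. Theorem~\ref{thm:sharp} shows that no larger class of tolerances is possible. Theorem~\ref{thm:quasi} shows that the earlier condition is necessary and sufficient for quasi-nonexpansive maps. Hence Theorem~\ref{thm:main} cannot be proved by any argument that uses nonexpansiveness only between an iterate and a fixed point.

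\section{Consensus Equilibrium: Fixed Preconditioners and Beyond}

We first recall the fixed point form of CE and then describe the preconditioners to be studied.

\subsection{The Equilibrium Equations}

Let $F_1,\dots,F_N:\RR^n\to\RR^n$ be maps and let $\mu_i>0$ sum to $1$. A consensus equilibrium is a solution of
\begin{equation}\label{eq:CE}
F_i(x^*+u_i^*)=x^*\quad(i=1,\dots,N),\qquad \sum_i\mu_iu_i^*=0.
\end{equation}
For $v=(v_1,\dots,v_N)\in\RR^d$, $d=nN$, put $\bar v=\sum_i\mu_iv_i$, $G(v)=(\bar v,\dots,\bar v)$ and $F(v)=(F_1(v_1),\dots,F_N(v_N))$. By \cite[\S3]{BCSB}, the substitution $v_i^*=x^*+u_i^*$ identifies solutions of \eqref{eq:CE} with fixed points of
\begin{equation}\label{eq:T}
T=(2G-I)(2F-I).
\end{equation}
For the inner product $\sum_i\mu_i\ip{v_i}{w_i}$, the map $2G-I$ is an isometry. So $T$ is nonexpansive when each $F_i$ is firmly nonexpansive, that is, when each $2F_i-I$ is nonexpansive. Our theorems concern general maps on a Euclidean space. When they are applied to \eqref{eq:T}, norms and symmetry refer to this inner product.

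\subsection{Varying Preconditioners}

A \emph{base sequence} consists of numbers $\rho_k\ge0$ and symmetric matrices $W_k$ such that
\[
\sum_k\rho_k=\infty,\qquad \sum_k\|W_{k+1}-W_k\|<\infty,\qquad W:=\lim_kW_k\succ0,\qquad \limsup_k\rho_k\|W_k\|<1 .
\]
We consider preconditioners of the form
\begin{equation}\label{eq:split}
H_k=\rho_k(W_k+E_k),\qquad \|E_k\|\le\delta_k,
\end{equation}
and call the numbers $\delta_k$ \emph{tolerances}. The $E_k$ need not be symmetric and may depend on $T$ and on the iterates. The setting of \cite{BCSB} is $\rho_k=1$, $W_k=H$, $\delta_k=0$.

\section{Solving the Equations with Varying Preconditioners}

This section states the three theorems and explains the ideas behind them. Full proofs are deferred to Appendix~\ref{app}.

\subsection{Convergence for Nonexpansive Maps}

\begin{theorem}\label{thm:main}
Let $(\rho_k,W_k)$ be a base sequence, let $H_k$ satisfy \eqref{eq:split}, and assume
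\begin{equation}\label{eq:weak}
\sup_{s>0}\ s^2\sum_{k:\ \delta_k>s}\rho_k<\infty .
\end{equation}
Let $T:\RR^d\to\RR^d$ be nonexpansive with a fixed point $v^*$. Then for every $v^0$ the iteration \eqref{eq:iter} converges to a fixed point of $T$, and
\begin{equation}\label{eq:bound}
\sup_k\|v^k-v^*\|^2+\sum_k\rho_k\|v^k-T(v^k)\|^2\le C\|v^0-v^*\|^2 .
\end{equation}
The constant $C$ depends only on $d$ and the sequences $(\rho_k)$, $(W_k)$, $(\delta_k)$.
\end{theorem}

Condition \eqref{eq:weak} holds if $\sum\rho_k\delta_k^2<\infty$. It also holds if $\delta_k=O((\rho_0+\dots+\rho_k)^{-1/2})$. By \eqref{eq:bound}, the least squared residual up to step $k$ is $O(1/(\rho_0+\dots+\rho_k))$, uniformly in $T$, just as for a fixed preconditioner.

The idea is as follows. Tolerances of size about $2^{-i}$ are in force for a total time $O(4^i)$. They can move the iterate appreciably only if $T$ has a slow rotation of appreciable radius, with angular speed about $2^{-i}$. Nonexpansiveness forces rotations of very different speeds to be almost orthogonal, so only a few of them fit in $\RR^d$. Therefore only a few dyadic sizes of tolerance have much effect.

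\begin{corollary}
Suppose that the $F_i$ are firmly nonexpansive, that \eqref{eq:CE} has a solution, and that $H_k$ is as in Theorem~\ref{thm:main}. Then the iterates for \eqref{eq:T} satisfy $\bar v^k\to x^*$ and $v_i^k-\bar v^k\to u_i^*$ for a solution $(x^*,u^*)$ of \eqref{eq:CE}. If each $F_i$ is the proximal map of $\sigma^2f_i$, with $f_i$ proper, closed and convex, then $x^*$ minimizes $\sum_i\mu_if_i$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main}. In the proximal case \eqref{eq:CE} gives $u_i^*\in\sigma^2\partial f_i(x^*)$, so $0\in\sum_i\mu_i\partial f_i(x^*)$.
\end{proof}

\subsection{The Exact Class of Tolerances}

\begin{theorem}\label{thm:sharp}
Let $d\ge3$, let $H$ be symmetric with $0\prec H\prec I$, and let $\delta_k\ge0$. The following are equivalent.
\begin{itemize}
\item[(a)] $(\delta_k)$ is in weak $\ell^2$, that is, $\sup_{s>0}s^2\,\#\{k:\delta_k>s\}<\infty$.
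\item[(b)] The iteration \eqref{eq:iter} with $H_k=\rho_k(H+E_k)$ converges to a fixed point for every nonexpansive $T$ that has one, every $v^0$, all $\rho_k\in[0,1]$ with $\sum\rho_k=\infty$, and all $E_k$ with $\|E_k\|\le\delta_k$.
\end{itemize}
If (a) fails, one can have $\|v^k\|\to\infty$ with $T$ firmly nonexpansive, $\rho_k\in\{0,1\}$, and $H+E_k$ symmetric with eigenvalues in a fixed compact subset of $(0,1)$. If $(\delta_k)$ is nonincreasing, then (a) means $\delta_k=O(k^{-1/2})$, and the equivalence also holds with $\rho_k\equiv1$.
\end{theorem}

\subsection{Quasi-nonexpansive Maps}

A map $T$ is \emph{quasi-nonexpansive} if it has a fixed point and $\|T(v)-z\|\le\|v-z\|$ for all $v$ and all fixed points $z$. The proof in \cite{BCSB} needs only this property and continuity. For such maps we characterize the individual sequences $(H_k)$, without assuming symmetry, invertibility or positivity.

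\begin{theorem}\label{thm:quasi}
Let $d\ge2$ and let $H_k$ be real $d\times d$ matrices with $\sup_k\|H_k\|<1$. The following are equivalent.
\begin{itemize}
\item[(a)] For every continuous quasi-nonexpansive $T$ and every $v^0$, the iteration \eqref{eq:iter} converges to a fixed point.
\item[(b)] $H_k=\rho_k(W_k+E_k)$ for some base sequence and some $E_k$ with $\sum_k\rho_k\|E_k\|^2<\infty$.
\end{itemize}
If (b) fails and $\sum\|H_k\|=\infty$, then $\|v^k\|\to\infty$ for some $v^0$ and some $C^\infty$ map with $\|T(v)\|<\|v\|$ for all $v\ne0$.
\end{theorem}

The implication from (b) to (a) combines the arguments of \cite{CV2} and \cite{HH}. The new part is the converse, in which the matrices $W_k$ have to be found. We build extremal norms in the manner of Rota and Strang \cite{RS} and obtain $W_k$ from their second moment matrices.

\section{Examples}

Three analytic examples show how the theorems fit together.

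\subsection{Toy model: slow rotations}\label{sec:toy}

Let $H=I/2$. On a plane $V$, let $T$ be the average of the identity and a rotation through the angle $\theta$. Let $T$ be the identity along a unit vector $z\perp V$. Write $g_k=v^k-T(v^k)\in V$ and choose
\begin{equation}\label{eq:push}
E_k=-\delta_k\,\frac{zg_k^T+g_kz^T}{\|g_k\|}\qquad(E_k=0\text{ if }g_k=0).
\end{equation}
This matrix is symmetric with norm at most $\delta_k$. It leaves the motion in $V$ unchanged and adds $\delta_k\|g_k\|z$ at step $k$. With $s=\sin(\theta/2)$ and initial radius $r$, one finds $\|g_k\|=rs(1-3s^2/4)^{k/2}$.

Now let $V$ be an orthogonal sum of such planes, with $s_j=2^{-j}$ and $r_j=1/j$ for $j\ge1$. Then $\|g_k\|\ge c/(\sqrt k\log k)$ for $k\ge2$, so $\delta_k=(k+1)^{-1/2}$ produces infinite drift along $z$. Thus Theorem~\ref{thm:main} fails in Hilbert space. Truncating the sum shows that the constant in \eqref{eq:bound} must depend on $d$.

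\subsection{An oscillating preconditioner}

On $\RR^2$, let
\[
H_k=\frac12 I+\frac{(-1)^k}{4\sqrt{k+1}}\begin{pmatrix}1&0\\0&-1\end{pmatrix}.
\]
By Theorem~\ref{thm:main}, the iteration converges for every nonexpansive map with a fixed point. Suppose that condition (b) of Theorem~\ref{thm:quasi} held. Then $\rho_k\|E_k\|\to0$, so $\liminf\rho_k>0$ and $\sum\|E_k\|^2<\infty$. The ratio of the diagonal entries of $H_k$ would then have square-summable increments, whereas these increments are of order $k^{-1/2}$. So the same preconditioners send an orbit of some smooth quasi-nonexpansive map to infinity.

\subsection{Inexact agents}

For the map \eqref{eq:T} we have $\|v-T(v)\|=2\|F(v)-G(v)\|$. Suppose that a fixed $H$ as in \cite{BCSB} is used, but $F(v^k)$ is computed with error at most $\delta_k\|F(v^k)-G(v^k)\|$. The resulting error in $v^{k+1}$ can be written as $-E_k(v^k-T(v^k))$ with a matrix $E_k$ of rank at most one and norm at most $\delta_k$. So firmly nonexpansive agents need only be evaluated to relative accuracy $O(k^{-1/2})$.

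\section{Conclusion}

Anisotropic Mann iteration has two different stability thresholds. For quasi-nonexpansive maps, the admissible preconditioners are exactly the square-summable perturbations of base sequences. For nonexpansive maps in any finite dimension $d\ge3$, the admissible tolerances are exactly those in weak $\ell^2$.

Theorem~\ref{thm:sharp} characterizes tolerances. We do not characterize the individual sequences $(H_k)$ that work for all nonexpansive maps, and we have not optimized the dependence of \eqref{eq:bound} on $d$.

\appendix
\section{Appendix: Proofs}\label{app}

\subsection{Basic estimates}

Put $x_k=v^k-v^*$ and $Ax=(I-T)(v^*+x)$. The map $A$ is generally nonlinear, $A0=0$, and nonexpansiveness of $T$ is equivalent to
\begin{equation}\label{eq:coco}
\ip{Ax-Ay}{x-y}\ge\tfrac12\|Ax-Ay\|^2 .
\end{equation}
In particular $\|Ax\|\le2\|x\|$. These properties are preserved when $A$ is replaced by $x\mapsto A(Rx)/R$.

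Steps with $\rho_k=0$ may be deleted. Finitely many initial steps may also be dropped, since step $k$ multiplies $\|x_k\|$ by at most $1+2\rho_k(\|W_k\|+\delta_k)$. We therefore assume that for some $a>0$ and $\beta<1$,
\[
\rho_k>0,\qquad\rho_k\|W_k\|\le\beta,\qquad W\succeq aI,\qquad\|W_k-W\|\le a/(2d).
\]
In particular $(\rho_k)$ is bounded. The letters $c,C$ denote positive constants that depend only on the data listed in Theorem~\ref{thm:main}. Write $\rho(S)=\sum_{k\in S}\rho_k$ and
\[
T_kx=x-\rho_kW_kAx,\qquad g_k=Ax_k,\qquad e_k=-\rho_kE_kg_k,
\]
so that $x_{k+1}=T_kx_k+e_k$. An \emph{exact orbit} is a sequence $(y_k)_{k\ge l}$ with $y_{k+1}=T_ky_k$.

There are summable $\eta_k\ge0$ with $W_{k+1}\preceq(1+\eta_k)W_k$ and $W_{k+1}^{-1}\preceq(1+\eta_k)W_k^{-1}$. Put $\pi_k=\prod_{j\ge k}(1+\eta_j)\in[1,C]$. Then $\pi_kW_k$ and $\pi_kW_k^{-1}$ are nonincreasing, and the norms $|x|_k=(\pi_k\ip x{W_k^{-1}x})^{1/2}$ are uniformly equivalent to $\|x\|$. Expanding the square and using \eqref{eq:coco} gives
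\begin{equation}\label{eq:step}
|T_kx-T_ky|_{k+1}^2\le|x-y|_k^2-2(1-\beta)\rho_k\ip{Ax-Ay}{x-y}.
\end{equation}
The next lemma collects standard estimates; compare \cite{CV1,CV2}.

\begin{lemma}\label{lem:basic}
Let $(y_k)_{k\ge l}$ be an exact orbit and let $h_k=Ay_k$.
\begin{itemize}
\item[(i)] Let $x_{k+1}=T_kx_k+e_k$ with arbitrary vectors $e_k$. For $m\ge l$ and $D=\|x_l-y_l\|+\sum_{l\le k<m}\|e_k\|$,
\[
\|x_m-y_m\|\le CD,\qquad \frac12\sum_{k=l}^m\rho_k\|Ax_k-h_k\|^2\le\sum_{k=l}^m\rho_k\ip{Ax_k-h_k}{x_k-y_k}\le CD^2 .
\]
\item[(ii)] For $j\ge l$, \ $\sup_{k\ge j}\|h_k\|^2+\sum_{k\ge j}\rho_k^{-1}\|h_{k+1}-h_k\|^2\le C\|h_j\|^2$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Put $\alpha_k=|x_k-y_k|_k$ and $\alpha_k'=|T_kx_k-y_{k+1}|_{k+1}$. Then $\alpha_k'\le\alpha_k$ and $\alpha_{k+1}\le\alpha_k'+C\|e_k\|$, so $\alpha_k\le CD$ for $l\le k\le m$. Hence
\[
\sum_{k=l}^m\big(\alpha_k^2-(\alpha_k')^2\big)\le\alpha_l^2+\sum_{k=l}^{m-1}\big(\alpha_{k+1}^2-(\alpha_k')^2\big)\le CD^2 .
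\]
Now use \eqref{eq:step} and \eqref{eq:coco}.

(ii) Let $w=h_{k+1}-h_k$. Since $\rho_kW_kh_k=y_k-y_{k+1}$, inequality \eqref{eq:coco} gives $2\ip w{W_kh_k}\le-\|w\|^2/\rho_k$. Also $\ip w{W_kw}\le\beta\|w\|^2/\rho_k$. Therefore
\[
\pi_{k+1}\ip{h_{k+1}}{W_{k+1}h_{k+1}}\le\pi_k\ip{h_k}{W_kh_k}-(1-\beta)\|w\|^2/\rho_k ,
\]
and summation proves the claim.
\end{proof}

\subsection{Rigidity of slow rotations}

Let $Q\ge1$ and $t,R>0$. A \emph{$Q$-loop at $(t,R)$} is a random vector $Y$, taking finitely many values, such that
\begin{gather*}
\|Y\|\le QR,\qquad\|AY\|\le\frac{QR}{\sqrt t},\qquad\|\EE\,AY\|\le\frac{QR}t,\\
\EE\ip{AY}Y\le\frac{QR^2}t,\qquad\EE|\ip{AY}{Y'}|\ge\frac{R^2}{Q\sqrt t},
\end{gather*}
where $Y'$ is an independent copy of $Y$. The model is a random point on a circle of radius $R$ that $T$ turns through the angle $t^{-1/2}$.

It is classical that contraction semigroups act as affine isometries on their limit sets \cite{DS}. The following lemma is a quantitative statement in the same spirit, which compares different time scales.

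\begin{lemma}\label{lem:rigid}
Suppose there are $Q$-loops at $(t_i,R_i)$ for $i=0,\dots,d$. Suppose that $t_{i+1}\ge\Lambda^2t_i$ and $R_i\le\Gamma R_j$ for all $i,j$, where $\Lambda,\Gamma\ge1$. Then
\[
\frac1\Lambda+\frac\Gamma{\sqrt{t_0}}\ge\frac{Q^{-3(d+1)}}{5\,(d+1)!}.
\]
\end{lemma}

\begin{proof}
Denote the left side by $\omega$. Take two copies $Y_i,Y_i'$ of each loop, all independent, and put
\[
Z_{ij}=\frac{\sqrt{t_i}}{R_iR_j}\ip{AY_i}{Y_j'} .
\]
Then $|Z_{ij}|\le Q^2$ and $\EE|Z_{ii}|\ge1/Q$. Let $i<j$. By \eqref{eq:coco},
\[
\ip{AY_i}{Y_j'}\le\ip{AY_i}{Y_i}+\ip{AY_j'}{Y_j'}+\|AY_j'\|\,\|Y_i\|,
\]
and each term on the right is nonnegative. So the positive part of $Z_{ij}$ satisfies $\EE Z_{ij}^+\le2Q\Gamma/\sqrt{t_0}+Q^2/\Lambda$. Independence gives $|\EE Z_{ij}|\le Q^2/\sqrt{t_0}$. Since $|Z|=2Z^+-Z$, we obtain $\EE|Z_{ij}|\le5Q^2\omega$.

The $(d+1)\times(d+1)$ matrix $(Z_{ij})$ has rank at most $d$, so its determinant vanishes. Thus $\prod_i|Z_{ii}|\le\sum_{\sigma\ne\mathrm{id}}\prod_i|Z_{i\sigma(i)}|$. Every permutation in this sum has $\sigma(i)>i$ for some $i$, and the diagonal entries are independent. Taking expectations gives $Q^{-(d+1)}\le(d+1)!\,Q^{2d}\cdot5Q^2\omega$.
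\end{proof}

We next show that large residuals produce a loop. Define
\[
B_k=\|x_0\|+\sum_{j<k}\|e_j\| .
\]
Lemma~\ref{lem:basic}(i) with $y_k\equiv0$ gives
\begin{equation}\label{eq:budget}
\|x_m\|\le CB_m,\qquad\sum_{k\le m}\rho_k\|g_k\|^2\le CB_m^2 .
\end{equation}

\begin{lemma}\label{lem:loop}
There is a constant $p\ge1$ with the following property. Let $0<\eps\le\frac12$, $t\ge\eps^{-p}$, $R>0$ and $B_m\le R$. If $S\subset\{0,\dots,m\}$ satisfies
\[
\rho(S)\le t,\qquad\sum_{k\in S}\rho_k\|g_k\|\ge\eps R\sqrt t,
\]
then there is an $\eps^{-p}$-loop at $(t,R)$.
\end{lemma}

\begin{proof}
By scaling, take $R=1$.

\emph{Step 1: passing to an exact orbit.} For $\eta\in(0,1]$, group the indices $k\le m$ by the value of $\lfloor B_k/\eta\rfloor$. This gives at most $2/\eta$ intervals. On each interval, compare $x_k$ with the exact orbit that agrees with it at the first index, and denote the values of $A$ on that orbit by $h_k$. Lemma~\ref{lem:basic}(i) applies with $D\le\eta$. Adding over the intervals gives $\sum_{k\le m}\rho_k\|g_k-h_k\|^2\le C\eta$. By Cauchy--Schwarz,
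\[
\sum_{k\in S}\rho_k\|g_k-h_k\|\le\sqrt{C\eta t}\le\tfrac12\eps\sqrt t
\]
if $\eta=c\eps^2$ with $c$ small. Hence one of these exact orbits $(y_k)_{k\ge l}$, with $h_k=Ay_k$ for all $k\ge l$ from now on, satisfies
\begin{equation}\label{eq:one}
\sum_{k\in S,\ k\ge l}\rho_k\|h_k\|\ge c_1\eps^3\sqrt t .
\end{equation}
We have $\|y_l\|\le C$ by \eqref{eq:budget}. Comparison with the zero orbit then gives
\begin{equation}\label{eq:energy}
\|y_k\|\le C,\qquad\tfrac12\sum_{k\ge l}\rho_k\|h_k\|^2\le\sum_{k\ge l}\rho_k\ip{h_k}{y_k}\le C .
\end{equation}

\emph{Step 2: choosing a window.} Let $s_k=\rho_l+\dots+\rho_k$. Lemma~\ref{lem:basic}(ii) and \eqref{eq:energy} give $\|h_k\|\le Cs_k^{-1/2}$. Hence $\sum_{s_k\le\tau}\rho_k\|h_k\|\le C\sqrt\tau$ for every $\tau>0$. Take $\tau=c_2\eps^6t\le t$, with $c_2$ so small that this bound is at most half the right side of \eqref{eq:one}. Since $\rho(S)\le t$, some $k$ with $s_k>\tau$ has $\|h_k\|\ge c_1\eps^3/(2\sqrt t)$. By Lemma~\ref{lem:basic}(ii), the same lower bound holds up to a constant at all earlier indices. So on $J=\{k\ge l:\tau/2<s_k\le\tau\}$,
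\begin{equation}\label{eq:speed}
\gamma\tau^{-1/2}\le\|h_k\|\le C\tau^{-1/2},\qquad\gamma=c\eps^6 .
\end{equation}
If $p$ is large, then $\tau\ge4\sup_k\rho_k$, and so $\tau/4\le\rho(J)\le\tau$. Choose $k\in J$ with probability $\rho_k/\rho(J)$ and let $Y=y_k$.

By \eqref{eq:energy}, $\|Y\|\le C$ and $\EE\ip{AY}Y\le C/\tau$. Moreover $\sum_J\rho_kh_k=\sum_JW_k^{-1}(y_k-y_{k+1})$. Summation by parts bounds this by $C$, because $W_k^{-1}$ has bounded variation. Thus $\|\EE\,AY\|\le C/\tau$.

\emph{Step 3: the lower bound.} Let $\Theta=\sum_J\rho_kh_kh_k^T$, with largest eigenvalue $\lambda$ and corresponding unit eigenvector $u$. Then $\gamma^2/4\le\tr\Theta\le d\lambda$, and
\[
\sum_J\ip u{h_k}\ip u{y_k-y_{k+1}}=\sum_J\rho_k\ip u{h_k}\ip u{W_kh_k}\ge\lambda\ip u{Wu}-\frac a{2d}\tr\Theta\ge\frac{a\lambda}2 .
\]
Summation by parts turns the left side into $\sum_J\ip u{h_{k+1}-h_k}\ip u{y_{k+1}}$ plus boundary terms of size at most $C\tau^{-1/2}$. Lemma~\ref{lem:basic}(ii), \eqref{eq:speed} and $\|y_{k+1}-y_k\|\le\|h_k\|$ give
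\[
\sum_J\rho_k^{-1}\|h_{k+1}-h_k\|^2\le\frac C\tau,\qquad\sum_J\rho_k\ip u{y_{k+1}}^2\le2\tau\,\EE\ip uY^2+C .
\]
By Cauchy--Schwarz, $a\lambda/2\le C\tau^{-1/2}+C(\EE\ip uY^2)^{1/2}$. We have $\lambda\ge c\eps^{12}$ and $\tau\ge c_2\eps^{6-p}$, so for large $p$ the first term is at most $a\lambda/4$. Hence $\EE\ip uY^2\ge c\gamma^4$, and
\[
\EE\ip{AY}{Y'}^2=\frac{\EE\ip{Y'}{\Theta Y'}}{\rho(J)}\ge\frac{\lambda\,\EE\ip u{Y'}^2}\tau\ge\frac{c\gamma^6}\tau .
\]
Since $|\ip{AY}{Y'}|\le C\tau^{-1/2}$, it follows that $\EE|\ip{AY}{Y'}|\ge c\gamma^6\tau^{-1/2}\ge c\eps^{36}t^{-1/2}$.

All five conditions now hold with $Q=C\eps^{-36}$. As $\eps\le\frac12$, this is at most $\eps^{-p}$ for a large constant $p$.
\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The main task is to prove $\sup_kB_k\le C\|x_0\|$. Let $K\ge1$ bound the supremum in \eqref{eq:weak}. For $i\in\mathbb Z$ put
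\[
S_i=\{k:2^{-i}<\delta_k\le2^{1-i}\},\qquad t_i=K4^i,
\]
so that $\rho(S_i)\le t_i$. Then $\sum_{S_i}\rho_k\delta_k\le2K2^i$, so $\sum_{\delta_k>s}\rho_k\delta_k<\infty$ for every $s>0$. Since $(\rho_k)$ is bounded, $\rho_k\delta_k\to0$. Dropping initial steps does not increase the constant in \eqref{eq:budget}. We may therefore assume that $\|e_k\|\le2\rho_k\delta_k\|x_k\|\le B_k/4$ for all $k$. The case $x_0=0$ is trivial, so we scale to $\|x_0\|=1$.

Call an integer $n\ge0$ \emph{completed} if $B_k\ge2^{n+1}$ for some $k$. For completed $n$ define
\[
I_n=\{k:2^n\le B_k<2^{n+1}\},\qquad b_{n,i}=\frac1{2^{n+1}\sqrt{t_i}}\sum_{k\in I_n\cap S_i}\rho_k\|g_k\| .
\]
Because $B_{k+1}\le\frac54B_k$, we have $\sum_{I_n}\|e_k\|\ge2^{n-1}$. Together with $\|e_k\|\le\rho_k\delta_k\|g_k\|$, this gives
\begin{equation}\label{eq:b1}
\sum_ib_{n,i}\ge\frac1{8\sqrt K}.
\end{equation}
By \eqref{eq:budget} and Cauchy--Schwarz, $b_{n,i}^2\le C\rho(I_n\cap S_i)/t_i$. Also $\|g_k\|\le C2^n$ on $I_n$. Hence
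\begin{equation}\label{eq:b2}
\sum_nb_{n,i}^2\le C,\qquad b_{n,i}\le C2^i .
\end{equation}

For $0<\eps\le\frac12$, let $L=L(\eps)$ be the least positive integer with
\[
2\cdot2^{-L}<\frac{\eps^{3p(d+1)}}{5\,(d+1)!}.
\]
Then $L\le C\log(1/\eps)$, and $t_i\ge\eps^{-p}$ for $i\ge L$. By Lemma~\ref{lem:loop}, whenever $i\ge L$ and $b_{n,i}\ge\eps$, there is an $\eps^{-p}$-loop at $(t_i,2^{n+1})$.

\emph{One doubling of $B_k$.} Fix a completed $n$. If more than $dL$ indices $i\ge L$ had $b_{n,i}\ge\eps$, we could select $d+1$ of them with gaps at least $L$. This contradicts Lemma~\ref{lem:rigid} with $\Lambda=2^L$ and $\Gamma=1$. By the second bound in \eqref{eq:b2}, at most $C\log(1/\eps)$ indices $i<L$ have $b_{n,i}\ge\eps$. Therefore
\[
\#\{i:b_{n,i}\ge\eps\}\le C\log(1/\eps).
\]
So the terms $b_{n,i}$ smaller than $2^{-j}$ have sum at most $C\sum_{q\ge j}(q+1)2^{-q}$, which tends to $0$ as $j\to\infty$. In view of \eqref{eq:b1}, there is a constant $\eps_0\in(0,\frac12]$ such that each completed $n$ has an index $i(n)$ with $b_{n,i(n)}\ge\eps_0$.

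\emph{Many doublings.} By \eqref{eq:b2}, we have $i(n)\ge-C$, and each value is taken by $i(n)$ at most $m_0$ times, for a constant integer $m_0$. Let $L=L(\eps_0)$ and $m=m_0(dL+1)$. On any $m$ consecutive completed integers, $i(n)$ takes at least $dL+1$ values, and $d+1$ of these have gaps at least $L$. If all these values were at least $L+m$, we would contradict Lemma~\ref{lem:rigid} with $\Lambda=2^L$ and $\Gamma=2^m$. So every such run contains an $n$ with $i(n)<L+m$. There are at most $m_0(L+m+C)$ such $n$ in total. The completed integers form an initial segment, so their number is bounded by a constant. This proves $\sup_kB_k\le C$.

\emph{Convergence.} Now \eqref{eq:bound} follows from \eqref{eq:budget}, and $\sum\|e_k\|<\infty$. Since $\sum\rho_k=\infty$, some subsequence satisfies $g_k\to0$ and $x_k\to z$, and then $Az=0$. Lemma~\ref{lem:basic}(i) with $y_k\equiv z$ gives
\[
\sup_{k\ge l}\|x_k-z\|\le C\Big(\|x_l-z\|+\sum_{k\ge l}\|e_k\|\Big).
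\]
Letting $l\to\infty$ along the subsequence shows that $x_k\to z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Theorem~\ref{thm:main} shows that (a) implies (b). Suppose (a) fails. It still fails after $\delta_k$ is replaced by $\min\{\delta_k,\delta_*\}$, for any $\delta_*>0$. We make this replacement with $\delta_*$ less than the distance from the spectrum of $H$ to $\{0,1\}$.

There is a subsequence $\delta_j'=\delta_{k_j}$ with
\begin{equation}\label{eq:bad}
\limsup_{K\to\infty}K^{-1/2}\sum_{j<K}\delta_j'=\infty .
\end{equation}
Indeed, suppose $n\ge1$ terms have been chosen. Condition (a) fails for every tail, so there are $s\in(0,1)$ and $m$ later terms exceeding $s$ with $ms^2\ge n$. Append them. Then $m\ge n$, and the ratio in \eqref{eq:bad} at $K=n+m$ is at least $\sqrt{n/2}$. If $(\delta_k)$ is nonincreasing, then $\delta_j\ge\delta_{k_j}$, so the whole sequence can be used. Put $\rho_k=1$ on the subsequence and $\rho_k=0$ elsewhere, and count only the active steps.

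Let $V$ be a plane spanned by eigenvectors of $H$, let $z\perp V$ be a unit vector, and fix $y_0\in V\setminus\{0\}$. Let $\mathcal N$ be the space of nonexpansive maps $\Phi:V\to V$ with $\Phi(0)=0$. With locally uniform convergence, it is completely metrizable. For $\Phi\in\mathcal N$, let $T$ act as $(I+\Phi)/2$ on $V$ and as the identity on $V^\perp$. This map is firmly nonexpansive. Define
\[
g_j=\tfrac12(y_j-\Phi(y_j)),\qquad y_{j+1}=y_j-Hg_j .
\]
With the perturbations \eqref{eq:push} and $v^0=y_0$, the iterates are $y_j+\big(\sum_{i<j}\delta_i'\|g_i\|\big)z$. So it suffices to find $\Phi$ with $\sum_j\delta_j'\|g_j\|=\infty$. For each $L$, the set of $\Phi$ for which this sum exceeds $L$ is open. By Baire's theorem, it remains to show that this set is dense.

Fix $\Phi\in\mathcal N$, $q\in(0,1)$ and $0<r<\|y_0\|$. Consider the map equal to the identity on $\{\|x\|\le r\}$ and to $q\Phi$ on $\{\|y\|\ge2r/(1-q)\}$. It is nonexpansive, since for such $x$ and $y$
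\[
\|x-q\Phi(y)\|\le r+q\|y\|\le\|y\|-r\le\|x-y\| .
\]
By Kirszbraun's theorem \cite{Kir}, a nonexpansive map on a subset of Euclidean space has a nonexpansive extension to the whole space. Let $\Phi'\in\mathcal N$ be such an extension. It is as close to $\Phi$ as we wish if $1-q$ and then $r$ are small. Fix $\Phi'$, and let $\Phi_K$ be $\Phi'$ followed by rotation through the angle $2\arcsin(1/(2\sqrt K))$. Then $\Phi_K\to\Phi'$.

The fixed point set of $\Phi_K$ is convex and meets the disk of radius $r$ only at $0$, so it equals $\{0\}$. By Theorem~\ref{thm:main}, the orbit for $\Phi_K$ satisfies $y_j\to0$. Put $\|y\|_*=\ip y{H^{-1}y}^{1/2}\ge\|y\|$ and $\beta=\|H\|$. By \eqref{eq:step}, $\|y_j\|_*$ is nonincreasing. Since $\|g_j\|\le\|y_j\|$, we have $\|Hg_j\|_*\le\beta\|y_j\|_*$. So the first $m$ with $\|y_m\|_*\le r$ has $\|y_m\|_*\ge(1-\beta)r$.

For $j\ge m$ the map $\Phi_K$ acts on $y_j$ as the rotation, so $\ip{g_j}{y_j}=\|g_j\|^2=\|y_j\|^2/(4K)$. Thus
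\[
\|y_{j+1}\|_*^2\ge\|y_j\|_*^2-2\ip{g_j}{y_j}\ge\Big(1-\frac1{2K}\Big)\|y_j\|_*^2 .
\]
It follows that $\|g_{m+K}\|\ge cr/\sqrt K$, with $c$ depending only on $H$. By Lemma~\ref{lem:basic}(ii), the same bound holds with a smaller $c$ for all $j<K$. Hence $\sum_j\delta_j'\|g_j\|\ge crK^{-1/2}\sum_{j<K}\delta_j'$. By \eqref{eq:bad}, this exceeds $L$ for arbitrarily large $K$, which proves density.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quasi}]
Assume (b) and put $\delta_k=\|E_k\|$. For quasi-nonexpansive $T$, inequalities \eqref{eq:coco} and \eqref{eq:step} hold whenever $Ay=0$, and Lemma~\ref{lem:basic}(i) holds for constant exact orbits. By Young's inequality and $\|g_k\|\le2\|x_k\|$,
\begin{align*}
|x_{k+1}|_{k+1}^2&\le|x_k|_k^2-(1-\beta)\rho_k\|g_k\|^2+C\rho_k\delta_k\|g_k\|\|x_k\|+C\rho_k^2\delta_k^2\|g_k\|^2\\
&\le(1+C\rho_k\delta_k^2)|x_k|_k^2-\tfrac12(1-\beta)\rho_k\|g_k\|^2 .
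\end{align*}
So $(x_k)$ is bounded and $\sum\rho_k\|g_k\|^2<\infty$. Cauchy--Schwarz gives $\sum\|e_k\|<\infty$. The last paragraph of the proof of Theorem~\ref{thm:main} now yields (a).

For the converse, put $\rho_k=\|H_k\|$. If $\sum\rho_k<\infty$, then (a) fails for $T=0$, because $\|v^k\|\ge\|v^0\|\prod_j(1-\rho_j)$ and the product is positive. So assume that $\sum\rho_k=\infty$ and that
\begin{equation}\tag{$*$}
\text{no $C^\infty$ map with $\|T(v)\|<\|v\|$ for $v\ne0$ has iterates tending to infinity.}
\end{equation}
We derive (b), which proves both remaining assertions. Indices with $H_k=0$ can be deleted.

Let $\mathcal A$ be the set of matrices $A$ with $\|I-2A\|\le1$. A \emph{path from $(l,x)$} is a finite sequence with $x_l=x$ and $x_{k+1}=(I-H_kA_k)x_k$, where $A_k\in\mathcal A$. Since $0\in\mathcal A$, a path may wait at any point.

\emph{Step 1: an escape criterion.} We claim that there are no nonempty open sets $\Omega_0,\Omega_1,\dots$ and positive numbers $r_j\to\infty$ with the following property: for all $j$, $l$ and $x\in\Omega_j$, some path from $(l,x)$ stays in $\{\|\cdot\|>r_j\}$ and ends in $\Omega_{j+1}$.

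Otherwise, start at index $0$ in $\Omega_0$ and concatenate such paths, each with at least one step. The conditions on each path are open, and $A\mapsto H_kAx_k$ is a nonzero linear map. So as each path is added, we can perturb its matrices one at a time so that $\|I-2A_k\|<1$ and each new point differs from all earlier ones. We obtain distinct points $x_k$ tending to infinity, with $\|I-A_k\|<1$.

Choose smooth functions $0\le\varphi_k\le1$ with $\varphi_k(x_k)=1$, supported in disjoint balls of radius at most $1$ about the $x_k$. The locally finite sum $T(x)=\sum_k\varphi_k(x)(I-A_k)x$ has the $x_k$ as its iterates. This contradicts $(*)$.

\emph{Step 2: a positive definite cluster point.} By compactness there is a matrix $P$ with $\|P\|=1$ such that the set $J_\eps=\{k:\|H_k/\rho_k-P\|<\eps\}$ has $\rho(J_\eps)=\infty$ for every $\eps>0$. Let $X$ be a matrix with $X+X^T\succeq0$. We claim that from any $(l,x)$ there are paths that stay arbitrarily close to the arc $\{e^{-sPX}x:0\le s\le1\}$ and end arbitrarily close to $e^{-PX}x$.

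Put $X_\eps=X+\eps I$. Then $\lambda X_\eps\in\mathcal A$ for $0\le\lambda\le\eps/(1+\|X_\eps\|^2)$. Choose $\lambda_k$ in this range, supported on finitely many $k\ge l$ in $J_\eps$, with $\sum\lambda_k\rho_k=1$. The path with $A_k=\lambda_kX_\eps$ is Euler's method for $\dot x=-PXx$ on $[0,1]$, with steps at most $\eps$ and coefficients perturbed by $O(\eps)$. The claim follows as $\eps\to0$.

Suppose $-PX$ had an eigenvalue with real part $b>0$, and let $\ell\in\mathbb C^d$ be a unit left eigenvector. Then $\Omega_j=\{x:|\ell^*x|>e^{jb}\}$ and $r_j=e^{jb}$ would contradict Step 1. Hence $\tr(PX)\ge0$. Skew matrices $\pm X$ show that $P$ is symmetric, and $X=uu^T$ shows that $P\succeq0$.

If $P$ were singular, take orthonormal $u,w$ with $Pu=u$ and $Pw=0$, and put $X=wu^T-uw^T$. Then $e^{-sPX}x=x+s\ip wxu$. The sets $\Omega_j=\{x:\ip wx>1,\ \ip ux>j+1\}$, with $r_j=j+1$, again contradict Step 1. So $P\succ0$.

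\emph{Step 3: the products $(I-H_{m-1}A_{m-1})\cdots(I-H_lA_l)$ are uniformly bounded.} Suppose not. Each factor has norm at most $2$, so for every $l$ the products starting at an index at least $l$ are unbounded. Let $\kappa=\|P^{-1}\|^{1/2}$ and $L=4\kappa$. For each $l$, take a shortest such product $\Pi$ with $\|\Pi\|>L$, and a unit vector $w_l$ with $\|\Pi w_l\|>L$.

By minimality, each initial subproduct $\Pi'$ of $\Pi$ satisfies $\|\Pi'\|\le2L$ and $\|\Pi'w_l\|\ge1$. So if $\|x-w_l\|\le1/(4L)$, the corresponding path from $x$ stays in $\{\|\cdot\|\ge\frac12\}$ and ends with norm greater than $L/2$. Let $w$ be a cluster point of $(w_l)$. By waiting first, we obtain a path with these two properties from every $(l,x)$ with $\|x-w\|<1/(8L)$.

For skew $X$, the flow $e^{-sPX}=P^{1/2}e^{-sP^{1/2}XP^{1/2}}P^{-1/2}$ preserves $\ip x{P^{-1}x}$. Since $d\ge2$, these flows act transitively on each level set. So any $x\ne0$ is joined to a point $\sigma w$, with $\sigma\ge\|x\|/\kappa$, by an arc lying in $\{\|\cdot\|\ge\|x\|/\kappa\}$. Approximate this arc as in Step 2, and then follow the path above, scaled by $\sigma$. The final norm exceeds $\sigma L/2\ge2\|x\|$. Thus $\Omega_j=\{\|x\|>2^j\}$ and $r_j=2^j/(2\kappa)$ contradict Step 1.

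\emph{Step 4: construction of $W_k$.} From here on, constants may depend on the whole sequence $(H_k)$ but not on the index $k$. Let $\nu_k(x)$ be the supremum of $\|x_m\|$ over $m\ge k$ and over all paths from $(k,x)$. By Step 3, these are norms with
\[
\|x\|\le\nu_{k+1}(x)\le\nu_k(x)\le C\|x\|,\qquad\nu_{k+1}(x-H_kAx)\le\nu_k(x)\quad(A\in\mathcal A).
\]
Define
\[
\Delta_k=\nu_k-\nu_{k+1},\qquad\xi_k=\int\Delta_k(x)e^{-\|x\|}dx,\qquad M_k=\int xx^Te^{-\nu_{k+1}(x)}dx,\qquad W_k=\frac{M_k}{\|M_k\|}.
\]
By telescoping, $\sum\xi_k<\infty$. The $M_k$ are nondecreasing and satisfy $cI\preceq M_k\preceq CI$. Taking traces shows that they have bounded variation. Hence $(\rho_k,W_k)$ is a base sequence. To prove (b), it is enough to show that
\begin{equation}\label{eq:goal}
\|H_k-\rho_kW_k\|\le C\zeta,\qquad\zeta:=\sqrt{\rho_k\xi_k},
\end{equation}
since then $\rho_k\|E_k\|^2\le C\xi_k$.

Fix $k$ and drop it from the notation, writing $\nu=\nu_{k+1}$. The norm $\nu$ is differentiable almost everywhere. At a point $x$ of differentiability put $q=H^T\nabla\nu(x)$, so that $\|q\|\le C\rho$. Convexity gives $\ip q{Ax}\ge-\Delta(x)$ for all $A\in\mathcal A$. The vectors $Ax$ fill the ball with diameter $[0,x]$, so
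\[
\|q\|\|x\|-\ip qx\le2\Delta(x).
\]
If $X$ is skew and $\|X\|\le1$, then $Xx\perp x$, and therefore
\begin{equation}\label{eq:angle}
\ip q{Xx}^2\le\|q\|^2\|x\|^2-\ip qx^2\le C\rho\|x\|\Delta(x).
\end{equation}
Also $-\ip qx\le\min\{\Delta(x),C\rho\|x\|\}\le(C\rho\|x\|\Delta(x))^{1/2}$.

For any matrix $X$ and polynomial $\varphi$, integration by parts gives
\[
\int\ip q{Xx}\,\varphi\,e^{-\nu}dx=\int\operatorname{div}(\varphi\,HXx)\,e^{-\nu}dx .
\]
We estimate the left side by the preceding bounds and Cauchy--Schwarz, for three choices of $X$ and $\varphi$.
\begin{itemize}
\item $X=I$ and $\varphi=1$ give $\tr H\ge-C\zeta$.
\item Skew $X$ and $\varphi=1$ give $|\tr(HX)|\le C\zeta\|X\|$. So $H$ is within $C\zeta$ of its symmetric part $H_s$.
\item Skew $X$ and $\varphi=x_ix_j$ give $\|\tr(HX)M+HXM-MXH^T\|\le C\zeta\|X\|$.
\end{itemize}
The last two bounds imply $\|H_sXM-MXH_s\|\le C\zeta\|X\|$. Put $U=M^{-1/2}H_sM^{-1/2}$ and $X'=M^{1/2}XM^{1/2}$. Then $\|UX'-X'U\|\le C\zeta\|X'\|$ for every skew $X'$. Taking $X'=uw^T-wu^T$, for orthonormal eigenvectors $u,w$ of $U$, shows that any two eigenvalues of $U$ differ by at most $C\zeta$.

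Hence $\|H-\lambda W_k\|\le C\zeta$ for some real $\lambda$. Taking norms gives $\big||\lambda|-\rho\big|\le C\zeta$. The trace bound and $\tr W_k\ge1$ give $\lambda\ge-C\zeta$. So $|\lambda-\rho|\le C\zeta$, which proves \eqref{eq:goal}.
\end{proof}

\end{document}
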